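# Controlling Counterfactual Harm with the Smallest Leave-One-Out Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision support system that confines an expert to a prediction set can turn a correct prediction into a wrong one. Straitouri, Thejaswi and Gomez Rodriguez proved that the frequency of this counterfactual harm can be kept below any given level by calibrating one threshold on predictions that experts make unaided. Their proof invokes conformal risk control, whose standard proof compares the calibrated threshold with an oracle threshold that also sees the test sample. In this paper, we show that the oracle is unnecessary. We leave out each sample in turn and evaluate all losses at the smallest of the resulting thresholds. This reduces the proof to one chain of inequalities and a symmetry argument, with no lemmas and no cited results. Further, we use the largest leave-one-out threshold to prove their companion guarantee for interventional monotonicity. That guarantee needs a correction at one endpoint when scores can tie, and we show that the correction is unavoidable.

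## 1 Introduction

A tool that makes experts more accurate on average may still make them fail on cases they would have solved without it. In classification, this is easy to see for tools that restrict the expert to a short list of labels, called a prediction set [2, 3]. Whenever the list omits the true label, even an expert who knew the answer must get it wrong.

Straitouri et al. [1] formalized this effect as counterfactual harm and showed how to control it before deployment. Their main theorem [1, Theorem 1] gives a data-driven threshold whose expected harm, under a counterfactual monotonicity assumption, is at most a chosen level $\alpha$. A second theorem [1, Theorem 2] addresses an extra term that appears under a weaker, interventional assumption. The first is proved by checking the hypotheses of the conformal risk control theorem [4], and the second by adapting the proof of that theorem. In this work, our goal is to obtain these guarantees from first principles, with as little argument as possible.

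**Our contributions.** We prove the main theorem of [1] at full strength as follows. Let $\ell_i(\lambda)\in\{0,1\}$ be the harm to sample $i$ at threshold $\lambda$, which is nonincreasing in $\lambda$. Among $n+1$ samples, let $\lambda_i$ be the threshold calibrated without sample $i$, and let $\lambda_j$ be the smallest of these thresholds. Then

$$
\sum_{i}\ell_i(\lambda_i)\;\le\;\sum_{i}\ell_i(\lambda_j)\;\le\;1+\sum_{i\ne j}\ell_i(\lambda_j)\;\le\;(n+1)\alpha ,
$$

where the last inequality is the constraint that defines $\lambda_j$. The $n+1$ terms on the left have the same mean, so that mean is at most $\alpha$.

We then apply the same idea to the second theorem. We prove it as stated when thresholds lie on a finite grid, as in the experiments of [1], or when positive scores have no atoms. We show that it is false in general, and we prove a version that holds for every distribution after removing at most one threshold. To be self-contained, we also include short proofs of the two causal propositions of [1].

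**Further related work.** Our work relates to proofs of conformal risk control, to rank arguments, and to the literature on counterfactual harm.

The original proof of conformal risk control [4, Theorem 1] introduces an oracle threshold computed from all $n+1$ samples, and so do the proofs of recent extensions [5, 6]. The work closest to ours is by Angelopoulos [7] and by Bai and Ramdas [8]. Both reduce validity to a bound on the sum of leave-one-out losses, and [8, Lemma 3.1] shows that this reduction is exact. We use the same reduction. Moreover, the last two inequalities of our chain appear in the proof of [7, Proposition 1], where they serve to compare each leave-one-out threshold with the oracle. Bai and Ramdas also point to a derivation through conformal e-values. The step that is ours, to our knowledge, is to close the chain directly at the smallest leave-one-out threshold.

For binary losses, one can instead convert the losses into scores and appeal to the quantile lemma of split conformal prediction, as in Bates et al. [9, Appendix C]; see also [4, Section 2.3]. Passing to an extreme index is a familiar device in the related proofs that rank-based p-values are valid, for example in Harrison [10]. We apply it to the calibrated thresholds themselves.

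The monotonicity assumptions originate in [3], and a related definition of harm is due to Richens et al. [11]. Our proofs of the causal propositions are those of [1] rewritten in terms of events, in the spirit of the bounds of Tian and Pearl [12]. We claim no new idea there.

## 2 Decision support with prediction sets

We adopt the setting of [1]. An instance has features $X$ and a label $Y\in\mathcal Y=\{1,\dots,L\}$. A fixed classifier assigns a value $m_y(x)\in[0,1]$ to each label, and $y_{(1)}(x)$ denotes its top-ranked label. Given a threshold $\lambda$, the expert must choose a label from

$$
\mathcal C_\lambda(x)=\{y_{(1)}(x)\}\cup\{y: m_y(x)\ge 1-\lambda\}.
$$

Since $\mathcal C_1(x)=\mathcal Y$, the value $\lambda=1$ corresponds to an unaided expert. Thresholds range over a set $\mathcal T$, which is either $[0,1]$ or a fixed finite subset of $[0,1]$ containing $1$. We call the latter a grid.

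Define the score $S=0$ if $Y=y_{(1)}(X)$ and $S=1-m_Y(X)$ otherwise. Then

$$
Y\in\mathcal C_\lambda(X)\iff S\le\lambda. \tag{1}
$$

## 3 Counterfactual harm of a decision support system

In the structural causal model of [1], independent exogenous variables $V$ and $U$ describe the instance and the expert, and

$$
X=f_X(V),\qquad Y=f_Y(V),\qquad \hat Y^{\lambda}=f_{\hat Y}(U,V,\mathcal C_\lambda(X))\in\mathcal C_\lambda(X).
$$

Here, $\hat Y^\lambda$ is the prediction under the intervention that sets the threshold to $\lambda$. The only prediction we observe is the unaided one, $\hat Y=\hat Y^1$. In this notation, the definition in [1] reads as follows.

**Definition 1 (Counterfactual harm).** The counterfactual harm of $\mathcal C_\lambda$ and its average are

$$
h_\lambda(X,Y,\hat Y)=P\big(\hat Y=Y,\ \hat Y^\lambda\ne Y\mid X,Y,\hat Y\big),\qquad H(\lambda)=P\big(\hat Y=Y,\ \hat Y^\lambda\ne Y\big).
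$$

Note that $H(1)=0$. For other thresholds, $H(\lambda)$ involves an unobserved prediction, so assumptions are needed to relate it to data.

## 4 Counterfactual harm under monotonicity

Both assumptions of [1] say that removing wrong labels does not make the task harder.

**Assumption 1 (Counterfactual monotonicity).** Whenever $Y\in\mathcal C_\lambda(X)\subseteq\mathcal C_{\lambda'}(X)$ and $\hat Y^{\lambda'}=Y$, we also have $\hat Y^\lambda=Y$.

**Assumption 2 (Interventional monotonicity).** Whenever $y\in\mathcal C_\lambda(x)\subseteq\mathcal C_{\lambda'}(x)$,

$$
P(\hat Y^\lambda=Y\mid X=x,Y=y)\ge P(\hat Y^{\lambda'}=Y\mid X=x,Y=y).
$$

They connect harm to two observable losses,

$$
\ell(\lambda)=\mathbb 1\{\hat Y=Y,\ Y\notin\mathcal C_\lambda(X)\},\qquad g(\lambda)=\mathbb 1\{\hat Y\ne Y,\ Y\in\mathcal C_\lambda(X)\}.
$$

By Eq. 1, both are right-continuous step functions. The loss $\ell$ is nonincreasing with $\ell(1)=0$, and the loss $g$ is nondecreasing. The connection is given by Propositions 1 and 2 of [1] (all proofs are in Appendix A):

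**Proposition 1.** *Under Assumption 1, $h_\lambda(X,Y,\hat Y)=\ell(\lambda)$ almost surely. In particular, $H(\lambda)=\mathbb E[\ell(\lambda)]$.*

**Proposition 2.** *Under Assumption 2, $\mathbb E[\ell(\lambda)]\le H(\lambda)\le\mathbb E[\ell(\lambda)+g(\lambda)]$.*

## 5 Controlling counterfactual harm using leave-one-out thresholds

Let $(X_i,Y_i,\hat Y_i)$, $i=1,\dots,n+1$, be independent copies of $(X,Y,\hat Y)$, with scores $S_i$ and losses $\ell_i,g_i$. The first $n$ form the calibration set $\mathcal D$, and the last is the test sample. Probabilities and expectations are over all $n+1$ samples.

We begin with the main theorem.

**Theorem 1.** *Let $\alpha\in[0,1]$ and*

$$
\hat\lambda(\alpha)=\inf\Big\{\lambda\in\mathcal T:\ 1+\sum_{i=1}^n\ell_i(\lambda)\le(n+1)\alpha\Big\}, \tag{2}
$$

*with $\inf\emptyset=1$. Then*

$$
\mathbb E\Big[\mathbb 1\{\hat Y_{n+1}=Y_{n+1},\ Y_{n+1}\notin\mathcal C_{\hat\lambda(\alpha)}(X_{n+1})\}\Big]\le\alpha .
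$$

The constraint in Eq. 2 is the one in [1], multiplied by $n+1$, and the convention for the empty set is that of [4]. The theorem needs no causal assumption. Assumption 1 enters only when we interpret the loss as harm:

**Corollary 1.** *Under Assumption 1, every threshold $\tilde\lambda\ge\hat\lambda(\alpha)$ chosen as a measurable function of $\mathcal D$ satisfies $\mathbb E[H(\tilde\lambda)]\le\alpha$.*

Under Assumption 2, we must also control $g$. Following [1], let

$$
F(\alpha)=\Big\{\lambda\in\mathcal T:\ 1+\sum_{i=1}^n g_i(\lambda)\le(n+1)\alpha\Big\},\qquad \check\lambda(\alpha)=\sup F(\alpha), \tag{3}
$$

where $\check\lambda(\alpha)$ is said to exist if $F(\alpha)\neq\emptyset$. In that case, $F(\alpha)$ contains every threshold below $\check\lambda(\alpha)$, but it need not contain $\check\lambda(\alpha)$ itself.

**Theorem 2.** *Let $\alpha\in[0,1]$.*

*(a) For every distribution, $P\big(g_{n+1}(\lambda)=1\text{ for some }\lambda\in F(\alpha)\big)\le\alpha$.*

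*(b) Let $\delta=0$ if $\mathcal T$ is a grid, and $\delta=\sup_{0<t\le1}P(\hat Y\ne Y,\ S=t)$ if $\mathcal T=[0,1]$. Then*

$$
P\big(\check\lambda(\alpha)\text{ exists},\ \hat Y_{n+1}\ne Y_{n+1},\ Y_{n+1}\in\mathcal C_{\check\lambda(\alpha)}(X_{n+1})\big)\le\alpha+\delta .
$$

When $\delta=0$, part (b) is Theorem 2 of [1]. Note that the atom at $S=0$, which comes from correctly top-ranked labels, does not contribute to $\delta$. Combining part (a) with Theorem 1, we control harm for every distribution:

**Corollary 2.** *Let $0\le\alpha'\le\alpha\le1$ and $\Lambda'=\{\lambda\in F(\alpha-\alpha'):\lambda\ge\hat\lambda(\alpha')\}$. Under Assumption 2, every threshold $\tilde\lambda\in\Lambda'\cup\{1\}$ chosen as a measurable function of $\mathcal D$ satisfies $\mathbb E[H(\tilde\lambda)]\le\alpha$.*

Theorem 2 and the corollaries are worded differently from their counterparts in [1]. There, the second theorem has no term $\delta$, because its proof treats the supremum as satisfying the constraint. This would be valid for left-continuous losses, as assumed in [5, 6], but $g$ is right-continuous. In addition, the corollaries in [1], read literally, assert that every returned threshold has $H(\lambda)\le\alpha$, with no average over $\mathcal D$. The next proposition shows that our changes are necessary.

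**Proposition 3.** *Let $\mathcal T=[0,1]$ and $\frac1{n+1}\le\alpha<\frac12$. In claims about Corollary 2, let also $\alpha',\alpha-\alpha'\ge\frac1{n+1}$. Each of the following occurs in some model. In (i)–(iii), the model satisfies both assumptions, and in (iv), it satisfies Assumption 2.*

*(i) The threshold $\check\lambda(\alpha)$ always exists, and $\mathbb E[g_{n+1}(\check\lambda(\alpha))]=\delta=\frac12$.*

*(ii) We have $\delta=0$, but $\mathbb E[g_{n+1}(\check\lambda(\alpha))\mid\check\lambda(\alpha)\text{ exists}]=\frac12$.*

*(iii) With positive probability, Corollaries 1 and 2 allow a threshold with $H(\lambda)=\frac12$.*

*(iv) The closed interval $[\hat\lambda(\alpha'),\check\lambda(\alpha-\alpha')]$ always contains a fixed threshold with $H(\lambda)=\frac12$.*

## 6 Discussion and limitations

In this section, we compare our proof of Theorem 1 with earlier ones and describe its scope.

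**Methodology.** The oracle proofs [4, 7] define a second calibration rule on $n+1$ samples, show that this rule controls risk, show that its threshold lies below the actual one, and transfer the guarantee. The quantile proof [9] identifies the threshold with an order statistic of suitable scores and then relies on the quantile lemma, which requires its own proof. Our proof uses only the rule in the statement of the theorem. The threshold $\lambda_j$ takes over the role of the oracle, and the two properties we need from it come with its definition: it is the smallest of the $\lambda_i$, and it satisfies its own constraint. The earlier proofs are not long, so the saving is small in absolute terms, but it removes their one auxiliary construction.

**Assumptions.** The saving does not come from specializing to binary losses. Consider exchangeable, nonincreasing, right-continuous losses on a compact set of thresholds, bounded above by $B$ and at most $\alpha$ at the largest threshold $\lambda_{\max}$. Replace the leading $1$ in Eq. 2 by $B$, and set $\inf\emptyset=\lambda_{\max}$. If $\lambda_j$ satisfies its constraint, our chain holds with $B$ in place of $1$. If not, then $\lambda_j=\lambda_{\max}$, so every $\lambda_i$ equals $\lambda_{\max}$ and every leave-one-out loss is at most $\alpha$. Thus, the same argument proves conformal risk control itself.

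**Guarantees.** Like the theorems of [1], our results hold on average over the calibration set. Guarantees that hold with high probability call for a different calibration rule [9]. We report no experiments because, on a grid, our procedures coincide with those evaluated in [1].

## 7 Conclusions

We have shown that the harm control theorem of [1] follows from evaluating all losses at the smallest leave-one-out threshold. The mirror image of this argument gives the companion guarantee under interventional monotonicity, and it isolates the single endpoint at which that guarantee can fail.

## A Proofs

### A.1 Proof of Propositions 1 and 2

Let $A=\{\hat Y=Y\}$, $A'=\{\hat Y^\lambda=Y\}$ and $K=\{Y\in\mathcal C_\lambda(X)\}$. The expert chooses from the prediction set, so $A'\subseteq K$. Hence, the harm event is the disjoint union

$$
A\setminus A'=(A\setminus K)\ \cup\ \big((A\cap K)\setminus A'\big).
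$$

The first part has indicator $\ell(\lambda)$, which is a function of $(X,Y,\hat Y)$. Under Assumption 1 with $\lambda'=1$, the second part is empty. This proves Proposition 1.

The event $K$ is determined by $(X,Y)$, so we may integrate Assumption 2 with $\lambda'=1$ over $K$. This gives $P(K\setminus A')\le P(K\setminus A)=\mathbb E[g(\lambda)]$. Since the second part lies in $K\setminus A'$, Proposition 2 follows. ∎

### A.2 Proof of Theorem 1

If $(n+1)\alpha<1$, then $\hat\lambda(\alpha)=1$ and the loss is zero. Otherwise, the set in Eq. 2 contains $1$ and, by right-continuity, it contains its infimum.

For each $i\le n+1$, let $\lambda_i$ be the threshold given by Eq. 2 on the $n$ samples other than $i$, so that $\lambda_{n+1}=\hat\lambda(\alpha)$. Choose $j$ with $\lambda_j$ smallest. Then

$$
\sum_{i=1}^{n+1}\ell_i(\lambda_i)\;\le\;\sum_{i=1}^{n+1}\ell_i(\lambda_j)\;\le\;1+\sum_{i\ne j}\ell_i(\lambda_j)\;\le\;(n+1)\alpha ,
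$$

because each $\ell_i$ is nonincreasing, $\ell_j\le1$, and $\lambda_j$ satisfies its constraint.

Swapping samples $i$ and $n+1$ preserves the joint distribution and turns $\ell_{n+1}(\lambda_{n+1})$ into $\ell_i(\lambda_i)$. Hence, the left-hand side has expectation $(n+1)\,\mathbb E[\ell_{n+1}(\hat\lambda(\alpha))]$. ∎

### A.3 Proof of Theorem 2

(a) Let $F_i$ be the set given by Eq. 3 on the $n$ samples other than $i$. Let $I$ be the set of indices $i\le n+1$ such that $g_i(\lambda_i)=1$ for some $\lambda_i\in F_i$, and fix one such $\lambda_i$ for each $i\in I$. (The events $\{i\in I\}$ are measurable since, when $\mathcal T=[0,1]$, right-continuity lets us restrict to rational $\lambda_i$.)

If $I\neq\emptyset$, choose $j\in I$ with $\lambda_j$ largest. Since each $g_i$ is nondecreasing with values in $\{0,1\}$,

$$
|I|=\sum_{i\in I}g_i(\lambda_i)\;\le\;\sum_{i=1}^{n+1}g_i(\lambda_j)\;\le\;1+\sum_{i\ne j}g_i(\lambda_j)\;\le\;(n+1)\alpha .
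$$

The bound $|I|\le(n+1)\alpha$ also holds if $I=\emptyset$. Swapping samples as before, we get $P(n+1\in I)=\mathbb E|I|/(n+1)\le\alpha$, which is the claim.

(b) By (a), it suffices to bound by $\delta$ the probability that $\check\lambda=\check\lambda(\alpha)$ exists, $g_{n+1}(\check\lambda)=1$ and $n+1\notin I$. On a grid, this event is empty because $\check\lambda\in F(\alpha)$.

On $[0,1]$, by Eq. 1, the event implies that $\hat Y_{n+1}\ne Y_{n+1}$ and that $\lambda<S_{n+1}\le\check\lambda$ for every $\lambda\in F(\alpha)$. Therefore, $S_{n+1}=\check\lambda>0$. Since $\check\lambda$ is a function of $\mathcal D$ and the test sample is independent of $\mathcal D$, this has probability at most $\delta$. ∎

### A.4 Proof of Corollaries 1 and 2

The test sample is independent of $\mathcal D$. Under Assumption 1, Proposition 1 therefore gives

$$
H(\tilde\lambda)=\mathbb E[\ell_{n+1}(\tilde\lambda)\mid\mathcal D]\le\mathbb E[\ell_{n+1}(\hat\lambda(\alpha))\mid\mathcal D].
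$$

Taking expectations and applying Theorem 1 proves Corollary 1.

Under Assumption 2, we have

$$
H(\tilde\lambda)\le\mathbb E[\ell_{n+1}(\hat\lambda(\alpha'))\mid\mathcal D]+P\big(g_{n+1}(\lambda)=1\text{ for some }\lambda\in F(\alpha-\alpha')\mid\mathcal D\big).
$$

This follows from Proposition 2 if $\tilde\lambda\in\Lambda'$, and from $H(1)=0$ otherwise. By Theorems 1 and 2(a), the right-hand side has expectation at most $\alpha'+(\alpha-\alpha')=\alpha$. ∎

### A.5 Proof of Proposition 3

Take three labels, a single feature value with $(m_1,m_2,m_3)=(0.6,0.3,0.1)$, and a fair coin $U\in\{0,1\}$. The prediction set is $\{1\}$ for $\lambda<0.7$, it is $\{1,2\}$ for $0.7\le\lambda<0.9$, and it is $\{1,2,3\}$ for $\lambda\ge0.9$.

(i) Let $Y=2$, so that $S=0.7$. The expert predicts $2$ if it is offered and $U=1$, and predicts $1$ otherwise. Both assumptions hold, and $\delta=\frac12$. Every $g_i$ vanishes on $[0,0.7)$, so $\check\lambda(\alpha)$ exists and is at least $0.7$. Hence $g_{n+1}(\check\lambda(\alpha))=\mathbb 1\{\hat Y_{n+1}\ne Y_{n+1}\}$, which has mean $\frac12$.

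(ii) Let $Y=1$, so that $S=0$ and $\delta=0$, and keep the expert from (i). Both assumptions hold, and $g_i(\lambda)=\mathbb 1\{\hat Y_i\ne Y_i\}$ for every $\lambda$. The threshold $\check\lambda(\alpha)$ exists with probability at least $2^{-n}$. The test loss is independent of that event and has mean $\frac12$.

(iii) In the model of (i), $H(0)=\frac12$. With probability $2^{-n}$, all calibration predictions are wrong. In that case, $\ell_1,\dots,\ell_n$ vanish identically, so $\hat\lambda(\alpha)=\hat\lambda(\alpha')=0$. Since also $0\in F(\alpha-\alpha')$, both corollaries allow $\lambda=0$.

(iv) Modify the model of (i) so that, when offered $\{1,2\}$, the expert predicts $2$ exactly when $U=0$. The success probability is still $\frac12$ on both sets containing $Y$, so Assumption 2 holds. Now $H(0.7)=\frac12$. Since $\ell_i(0.7)=0$ and $g_i$ vanishes on $[0,0.7)$ for every $i$, we always have $\hat\lambda(\alpha')\le0.7\le\check\lambda(\alpha-\alpha')$. ∎
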